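# When Sketching Encrypts: The Computational Price of Not Learning Summary Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-averages of $2p+1$ random Fourier features identify a $p$-parameter simulator, and they have been proposed as a cheap substitute for learned summaries in neural posterior estimation. We show that this substitution can make an easy inference problem intractable while losing essentially no information. We construct simulators for which the posterior given $2p+1$ random features matches the full-data posterior in total variation, and for which least squares on simulated data recovers the same posterior. Yet, if learning with errors is hard, no polynomial-time algorithm given the sketch and the simulator's source code does asymptotically better than the prior mean. For high-dimensional simulators with a linear summary and condition number $L$, we show that efficient inference takes $pL^2$ random features, up to a factor $p^{o(1)}$. With no complexity assumption, we also show that every short summary chosen independently of the simulator can force exponentially many simulations.

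## 1 Introduction

A simulator with parameter $\theta\in\Theta\subset\mathbb R^p$ has produced a sequence $X_1,\dots,X_n$ in $\mathbb R^d$. We can rerun the simulator at any parameter value, and we want the posterior of $\theta$. Neural posterior estimation (NPE) reduces each dataset to a summary $S_n$ and fits the conditional density of $\theta$ given $S_n$ to simulated pairs.

The summary is usually designed or learned. Shalizi (2021) proposed drawing it at random, in the hope that $2p+1$ random functions would do nearly as well as optimal ones. Wieck-Sosa and Shalizi (2026c) proved that time-averages of $2p+1$ random Fourier features give a consistent posterior for every $d$. From this theorem and their experiments, they concluded that summaries need not be learned, because random sketches do the same job at lower cost. Their theorem fixes $p$ and does not bound the number of simulations, so it leaves the question of cost open.

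We show that the cost of not learning can be superpolynomial, even when the sketch is statistically as good as the full data. Our simulator passes a Gaussian location model through a known network with one hidden layer. It has three properties.

1. The posterior given $2p+1$ random features matches the full-data posterior at every sample size (Theorem 1a).
2. A $p$-dimensional summary learned by least squares yields this posterior in polynomial time (Theorem 1b).
3. Extracting the parameter from the random sketch is as hard as learning with errors (LWE). This holds for every bandwidth, lag order and polynomial sample size (Theorem 2).

We also find how many features remove the obstacle (Theorems 2 and 3). The answer depends on a condition number $L$, which measures how much faster the whole output moves with $\theta$ than the linear summary does.

**Table 1.** Smallest squared error attainable in polynomial time on our simulators, for $L\ge p$, $d\geq 2k$ and large polynomial $n$. Factors $p^{o(1)}$ are suppressed. With unlimited computation, $k=2p+1$ already gives the full-data posterior.

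| Number of random features | Squared error |
|---|---|
| $k\ll L^2$ | that of the prior mean |
| $L^2\ll k\ll pL^2$ | $pL^2/k$, which does not decrease with $n$ |
| $k\gg pL^2$ | at most $\mathrm{poly}(p)/n$ |

### 1.1 Related Work

Random Fourier features are due to Rahimi and Recht (2007). Their use for identification and estimation is developed by Wieck-Sosa and Shalizi (2026a,b). Learning a summary by regression is due to Fearnhead and Prangle (2012). Recent theory treats the statistical accuracy of NPE and of learned summaries (Frazier et al., 2024; Li and Tang, 2026), and the information that a summary must carry (Bansal et al., 2026). Known lower bounds for random features concern what their linear span can approximate (Yehudai and Shamir, 2019). In our setting the information is present, and the decoder may be any efficient algorithm.

The closest earlier results are those of Montanari (2015) and Bresler et al. (2014), who showed that estimation from sufficient statistics can be intractable. Their hardness is worst-case, and comes from exponential families whose partition functions are hard to approximate. Our models are easy to simulate, the summary is random, and the hardness holds on average.

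Gupta et al. (2024) showed that posterior sampling from linear measurements is cryptographically hard. Their measurement matrix is chosen to expose only the output of a one-way function, whereas ours is independent of the model. Song et al. (2021), building on Bruna et al. (2021), showed that noisy high-frequency cosines of a hidden vector are hard to invert. That obstacle disappears at low frequencies, and ours does not. For $L$-Lipschitz generative models, about $p\log L$ Gaussian measurements suffice given unlimited computation (Bora et al., 2017). Theorem 2 shows that efficient recovery can need about $pL^2$, even when the generator has a known linear inverse.

Our reduction borrows two ideas. Shifting an LWE matrix to absorb a linear function of the secret comes from Applebaum et al. (2009). Using a sparse secret, lifting the matrix to a Gaussian one and rotating the secret come from Gupte et al. (2022). Our decoder is in the spirit of iterative projection methods (Shah and Chandrasekaran, 2011).

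## 2 Methods and Main Ideas

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm{TV}$ for total variation distance, $(x;y)$ for stacked vectors or matrices, and $\bar X$ for a time-average. Throughout, $\Theta=[0,1]^p$, the prior $\pi$ is uniform, and limits are taken as $p\to\infty$. A quantity is *polynomial* if it is bounded by a fixed power of $p$. An algorithm is *efficient* if it is a randomized circuit of polynomial size. As is usual for continuous LWE, we describe algorithms over the reals, with the understanding that they carry polynomially many bits.

### 2.1 Sketches

The random Fourier sketch with $k$ features, lag order $m$ and bandwidth $h$ has coordinates
$$
S_{n,i}=\frac1{n-m}\sum_{t=m+1}^n\cos\Big(\sum_{j=0}^{m}\Omega_{i,j}\cdot X_{t-j}+\alpha_i\Big),\qquad i=1,\dots,k,
\tag{1}
$$
with independent $\Omega_{i,j}\sim N(0,h^2I_d)$ and uniform phases $\alpha_i$. Wieck-Sosa and Shalizi (2026c) use $h=1$, and their rule for the lag gives $m=0$ for iid data.

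Our lower bound gives the algorithm much more than (1). For $A\in\mathbb R^{k\times d}$, define the *view*
$$
\mathcal V_A(X_{1:n})=(AX_1,\;X_2-X_1,\dots,X_n-X_1).
$$
It determines the data up to a common translation in $\ker A$. The sketch (1) is a function of the view when the $i$-th row of $A$ is $\sum_j\Omega_{i,j}$. So is the output of any network whose first layer consists of $k$ fixed, unpadded convolutional filters, even if all later layers are trained.

### 2.2 The Simulator

Let $\Lambda(y)=\mathrm{dist}(y,\mathbb Z)$ be the triangle wave, applied coordinatewise. Put $\bar d=d-p$, $\gamma=\log p$ and $a=L/(3\gamma\sqrt d)$. Draw three independent *public constants*:

- a Haar-distributed orthogonal matrix $Q\in\mathbb R^{d\times d}$;
- a matrix $W\in\mathbb R^{\bar d\times p}$ with iid $N(0,\gamma^2)$ entries;
- a vector $\beta$ uniform on $[0,1)^{\bar d}$.

With independent standard Gaussian vectors $\varepsilon_t$ and $\xi_t$, the simulator is
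$$
X_t=g(\theta+\sigma\varepsilon_t)+\eta\xi_t,\qquad g(z)=Q\big(z;\;a\Lambda(Wz+\beta)\big).
\tag{2}
$$
If $U$ denotes the first $p$ columns of $Q$, then $U^\top g(z)=z$. With probability $1-o(1)$, the map $g$ is $L$-Lipschitz (Appendix A).

For $\sigma>0$, this model meets every condition that Wieck-Sosa and Shalizi (2026c) place on the model and prior. The data are iid with all moments, and $\mathbb E_\theta U^\top X_t=\theta$. The characteristic function is a Gaussian integral of $e^{i\omega\cdot g(z)}$ with $g$ of linear growth, so it is entire in $(\theta,\omega)$. By data processing, the Kullback–Leibler divergence is at most $n\|\theta-\theta'\|^2/(2\sigma^2)$.

The mechanism is as follows. A learned summary discards the periodic channels in (2). A random projection mixes them with $\theta$, and a decoder must treat them as noise until it can predict them. Treating them as noise leaves a squared error of about $pL^2/k$. Predicting them requires a squared error below about one, which suggests the threshold $k\approx pL^2$.

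The difficulty in proving this is that the periodic channels are functions of the parameter they are supposed to mask. We find perturbations that move $\theta$ and the phases together and leave the view *exactly* unchanged. We then plant an LWE secret among these perturbations. Because the cancellation is exact, one simulator is hard at all polynomial sample sizes.

### 2.3 Algorithm

Algorithm 1 decodes a sketch once it has enough features. It uses (1) with $m=0$, and we write $\Omega_i=\Omega_{i,0}$.

> **Algorithm 1: Blockwise Decoding of a Random Sketch**
>
> **Input:** observed sketch $S_n$, split into $B$ blocks of $k_0$ features; matrix $U$; any $\theta^{(0)}\in\Theta$.
>
> **For** $r=1,\dots,B$, simulate a dataset at $\theta^{(r-1)}$, compute its sketch $S_n^{(r)}$, and set
> $$\theta^{(r)}=\mathrm{Proj}_\Theta\Big(\theta^{(r-1)}-\frac{2}{h^2k_0}\sum_{i\in\text{block }r}\sin(\alpha_i)\,U^\top\Omega_i\,\big(S_{n,i}-S^{(r)}_{n,i}\big)\Big).$$
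>
> **Output:** $\theta^{(B)}$.

## 3 Theory

### 3.1 Assumptions

The first assumption fixes the sizes in the model.

**Assumption 1.** The data follow (2) with $\theta\sim\pi$. Here $d\ge8p$, $L\ge2$ and $0\le\sigma\le1/p$, and $d$, $L$, $\eta$ and $1/\eta$ are polynomial.

Under Assumption 1, probabilities and expectations include the draw of the public constants. Posteriors treat these constants and the features as known. The next assumption is used only for the computational lower bounds.

**Assumption 2 (LWE).** Fix any $\delta\in(0,1)$, any $C>0$ and any polynomial $r$, and put $\ell=\lfloor p/4\rfloor-1$. Draw independently a uniform $H\in[0,1)^{r\times\ell}$, an error $e\sim N(0,p^{-C}I_r)$, and a secret $s$ uniform among the vectors in $\{0,\pm1\}^\ell$ with exactly $\lceil p^{\delta/2}\rceil$ nonzero entries. Every efficient test has advantage $o(1)$ in distinguishing $(H,\,Hs+e \bmod 1)$ from $(H,b)$, where $b$ is uniform and independent of $H$.

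This follows from the standard assumption that decisional LWE is hard at all inverse-polynomial noise rates with polynomial modulus (Gupte et al., 2022, Corollary 4 and Lemmas 15–16). That assumption in turn follows from the worst-case hardness of approximating lattice problems within polynomial factors (Regev, 2009; Brakerski et al., 2013).

The last assumption describes the general class of simulators to which Algorithm 1 applies.

**Assumption 3.** The data are $X_t=G(\varepsilon_t,\theta)$ with iid noise inputs $\varepsilon_t$. There are a matrix $U$ with orthonormal columns and constants $L_1,\Gamma\ge1$ and $L_2\ge0$ such that, for all $\theta,\theta'\in\Theta$ and all $\varepsilon$,
$$
\mathbb E_\theta U^\top X_t=\theta,\qquad \mathbb E_\theta\|X_t\|^2\le\Gamma^2,\qquad \|G(\varepsilon,\theta)-G(\varepsilon,\theta')\|^2\le L_1^2\|\theta-\theta'\|^2+L_2^2 .
$$

### 3.2 Results

Write $\Pi^X$ for the full-data posterior and $\Pi^S$ for the exact posterior given the sketch. Our first theorem says that the random sketch and a learned linear summary are both asymptotically sufficient.

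**Theorem 1.** Suppose Assumption 1 holds with $\sigma=(dL)^{-12}$ and $\eta=\sigma^2$. The following hold uniformly in $n\ge1$.

(a) For the sketch (1) with $m=0$, $h=1$ and any $k\ge2p+1$,
$$\mathbb E\,\mathrm{TV}(\Pi^S,\Pi^X)\to0.$$

(b) Regress $\theta$ on $\bar X$ by least squares, using $B=dp^2$ simulations from the prior. Let $\hat\theta$ be the prediction for the observed data. Then
$$\mathbb E\,\mathrm{TV}\big(N(\hat\theta,\sigma^2I_p/n),\Pi^X\big)\to0.$$

Our main theorem says that the information in the sketch cannot be extracted efficiently.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $n$ is polynomial. Let $p\le k\le d/2$, and let $A\in\mathbb R^{k\times d}$ be independent of the public constants, the parameter and the noise. Let $\hat\theta$ be computed efficiently from $A$, $(Q,W,\beta)$ and $\mathcal V_A(X_{1:n})$.

(a) If $k\le p^{1-\delta}L^2$ for a fixed $\delta\in(0,1)$, then, for an absolute constant $c_0>0$,
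$$
\mathbb P\Big(\|\hat\theta-\theta\|^2\ge \frac{c_0\,p}{\log^4p}\,\min\Big\{1,\frac{L^2}{k}\Big\}\Big)\to1 .
$$

(b) If $k=o(L^2/\log^4p)$, then
$$
\mathbb E\|\hat\theta-\theta\|^2\ge(1-o(1))\,p/12 ,
$$
where $p/12$ is the risk of the prior mean.

The estimator knows the whole simulator. It may therefore run simulations, sequentially or not, train any network on them, and draw from the fitted density. Combining the two theorems gives the following separation for NPE.

**Corollary 1.** Suppose Assumption 2 holds. In the setting of Theorem 1, take $d=8p$, $L=p$, $k=2p+1$ and any polynomial $n$. Let $\hat\Pi$ be any posterior approximation that is fitted and sampled efficiently and uses the observed data only through the sketch. Then
$$
\mathbb E\,\mathrm{TV}(\Pi^S,\Pi^X)\to0\qquad\text{and}\qquad \mathbb E\,\mathrm{TV}(\hat\Pi,\Pi^S)\to1 .
$$

Next we show that Theorem 2 is essentially sharp.

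**Theorem 3.** Suppose Assumption 3 holds. Run Algorithm 1 with $B=\lceil\log_2(pn)\rceil$, $k_0\ge78pL_1^2$ and $h^2=1/(3\Gamma^2\sqrt{k_0})$. Then, for every $\theta\in\Theta$,
$$
\mathbb E\|\theta^{(B)}-\theta\|^2\le\frac{78\,pL_2^2}{k_0}+\frac{25\,\Gamma^2}{n},
$$
where the expectation is over the features, the data and the simulations.

When $g$ is $L$-Lipschitz, model (2) satisfies Assumption 3 in two ways, both with $\Gamma^2=2p+L^2+\eta^2d$.

- With $(L_1,L_2)=(L,0)$, Theorem 3 gives the root-$n$ rate from $O(pL^2\log(pn))$ features.
- With $(L_1,L_2)=(1,L)$, it gives squared error $O(pL^2\log(pn)/k+\Gamma^2/n)$ whenever $k\ge78pB$.

Together with Theorem 2, these bounds give Table 1.

The obstacle does not depend on Fourier features or on vector-valued observations. Let $\bar g(\theta)=\mathbb E\,g(\theta+\sigma\varepsilon_1)$, whose norm on $\Theta$ is at most $G_0=\sqrt p+L$. Consider iid *scalar* data with
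$$
\mathbb P_\theta(Y_t=\pm j)=\frac{1\pm\bar g_j(\theta)/G_0}{2d},\qquad j=1,\dots,d .
\tag{3}
$$
The feature that sends $\pm j$ to $\pm dG_0$ times the $j$-th row of $U$ has mean $\theta$. So $p$ model-specific time-averages estimate $\theta$ directly.

**Corollary 2.** Under the assumptions of Theorem 2, let $\varphi:\mathbb R\to[-1,1]^k$ be any feature map chosen independently of the public constants and the parameter. Conclusions (a) and (b) hold in model (3) for every efficient estimator that is given $\varphi$, $(Q,W,\beta)$, and the limiting sketch $\mathbb E_\theta\varphi(Y_t)$ plus $N(0,\varsigma^2I_k)$ noise, provided $1/\varsigma$ is polynomial.

Finally, for methods that use the simulator as a black box, we can drop Assumption 2 and allow completely arbitrary summaries. Let $F:\mathbb R^p\to\mathbb R^{d-p}$ have independent centered Gaussian coordinates with covariance $\exp(-\|\theta-\theta'\|^2)$. Let $Q$ be Haar and $v_0\sim N(0,p^2I_p)$, all independent. Consider the analytic simulator
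$$
X_t=Q\big(v_0+\theta;\;pF(\theta)\big)+\xi_t .
\tag{4}
$$

**Theorem 4.** In model (4), let $\theta\sim\pi$ and let $d\ge2p$ be polynomial.

(a) Least squares regression of $\theta$ on $(1,\bar X)$, using $dp$ simulations from the prior, has prediction error $O_P(\sqrt{dp/n})$.

(b) Let $S$ be any summary with $o(d/p)$ bits, chosen independently of the simulator. Consider an algorithm with unlimited computation that is given $Q$, $v_0$ and the observed value of $S$. It may see complete simulated datasets at $B$ adaptively chosen parameters. If $B\sqrt n\le e^{p/100}$, then the joint law of $\theta$ and its output is within $o(1)$, in total variation, of a law under which they are independent.

## 4 Conclusion and Future Work

A summary has to retain information about the parameter, and it has to present that information in a form that can be decoded. The count $2p+1$ addresses only the first requirement. On our simulators the second requires about $pL^2$ random features, while $p$ learned features meet both. There is no conflict with the consistency theorem of Wieck-Sosa and Shalizi (2026c), which permits unlimited training.

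Our results are asymptotic in $p$ and concern constructed simulators. They do not dispute the good performance of random sketches in experiments with a few parameters. Theorem 2 and its corollaries are conditional on LWE, and the other results are unconditional.

Two questions remain. The first is to describe the running time inside the window $k=p^{1-o(1)}L^2$. The second is whether simulators with sensitive dependence on their parameters, where $L$ is naturally large, show the same obstacle.

## Appendix A: Preliminaries

In the appendices, $C$ denotes an absolute constant that may change between uses. We begin with three standard Gaussian facts.

**Lemma 1.**

(a) $\mathrm{TV}(N(x,s^2I),N(y,s^2I))\le\|x-y\|/(2s)$.

(b) For a standard Gaussian $r_1\times r_2$ matrix with $r_1\ge r_2$, each of the events $s_{\max}>\sqrt{r_1}+\sqrt{r_2}+t$ and $s_{\min}<\sqrt{r_1}-\sqrt{r_2}-t$ has probability at most $e^{-t^2/2}$.

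(c) For $\gamma\ge1$, the law of $N(0,\gamma^2)$ modulo 1 is within $2e^{-2\pi^2\gamma^2}$ of uniform in total variation.

*Proof.* Part (a) is Pinsker's inequality. Part (b) is Theorem II.13 of Davidson and Szarek (2001). For (c), the wrapped density is $1+2\sum_{j\ge1}e^{-2\pi^2\gamma^2j^2}\cos(2\pi jx)$. ∎

By (b), $\|W\|\le2\gamma\sqrt d$ with probability $1-o(1)$. On this event the squared Lipschitz constant of $g$ is at most $1+4L^2/9\le L^2$.

The next lemma controls least squares without any conditioning assumption on the design.

**Lemma 2.** Let $x_0,\dots,x_B$ be iid in $\mathbb R^r$, where $x_1,\dots,x_B$ span $\mathbb R^r$ almost surely and $r/B\to0$. The least squares prediction at $x_0$ from responses $\theta_1,\dots,\theta_B$ is $\sum_iw_i\theta_i$. The weights depend only on the $x_i$, and satisfy $\sum_iw_ix_i=x_0$ and $\|w\|^2=O_P(r/B)$.

*Proof.* With $\Sigma=\sum_{i\ge1}x_ix_i^\top$, the weights are $w_i=x_i^\top\Sigma^{-1}x_0$. By the Sherman–Morrison formula, $\|w\|^2=x_0^\top\Sigma^{-1}x_0=l_0/(1-l_0)$, where $l_0$ is the leverage of $x_0$ among all $B+1$ points. The leverages are exchangeable and sum to $r$, so $\mathbb El_0=r/(B+1)$. Apply Markov's inequality. ∎

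## Appendix B: Proof of Theorem 1

We argue in five steps. Put $\Delta=dL$, so that $\sigma=\Delta^{-12}$, and put $Z_t=\theta+\sigma\varepsilon_t$. Every bound below is uniform in $n$.

**Step 1.** We reduce both claims to estimating $\bar Z$. Write $\bar Z=\theta+\sigma\nu/\sqrt n$ with $\nu\sim N(0,I_p)$. Given $\nu$, the vector $\bar Z$ is uniform on a shifted cube, so its law is within $\sigma\|\nu\|_1$ of $\pi$.

The data are a function of $\bar Z$ and of $(\varepsilon_t-\bar\varepsilon,\xi_t)_t$, and the latter is independent of $(\theta,\nu)$. Hence the joint law is within $p\sigma$ of a *reference law* under which $\theta=\bar Z-\sigma\nu/\sqrt n$ with $\nu$ independent of $(\bar Z,X_{1:n})$. It follows that
$$
\mathbb E\,\mathrm{TV}\big(\mathcal L(\theta\mid\bar Z,X_{1:n}),\,N(\bar Z,\sigma^2I/n)\big)\le2p\sigma .
\tag{5}
$$

Suppose that an estimator satisfies
$$
\sqrt n\,\|\hat\theta-\bar Z\|/\sigma\to0\quad\text{in probability}.
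\tag{6}
$$
By Lemma 1(a), the left side of (5) remains $o(1)$ when the Gaussian is centered at $\hat\theta$. By convexity of total variation, it also remains $o(1)$ when we condition on any statistic that determines $\hat\theta$ in place of $(\bar Z,X_{1:n})$. It therefore suffices to prove (6) for least squares and for some function of the sketch.

**Step 2.** We prove (6) for least squares. Use the reference law for all $B$ training simulations, at a cost of $Bp\sigma=o(1)$. Since $U^\top\bar X=\bar Z+\eta U^\top\bar\xi$, Lemma 2, applied given the public constants, yields
$$
\hat\theta-\bar Z=\eta U^\top\bar\xi-\eta\sum_iw_iU^\top\bar\xi^{(i)}-\frac{\sigma}{\sqrt n}\sum_iw_i\nu^{(i)},\qquad\|w\|^2=O_P(p^{-2}).
$$
By the Cauchy–Schwarz inequality, the first two terms are $O_P(\sigma^2\sqrt{Bp/n})=o_P(\sigma/\sqrt n)$. The $\nu^{(i)}$ are independent of $w$, so the last sum has conditional mean square $p\|w\|^2=o_P(1)$. This proves part (b).

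**Step 3.** For part (a), we use only the first $2p+1$ features. Denote them by $\varphi$, their frequency matrix by $\Omega$, and their time-average by $S_n$.

Put $r=\Delta^{-3}$. With probability $1-o(1)$, we have $\|W\|\le2\gamma\sqrt d$ and $\|\Omega\|\le3\sqrt d$, and $g$ is affine on the ball of radius $r$ about $\theta$. For the last claim, each coordinate of $W\theta+\beta$ is uniform modulo 1. So the chance that one lies within $\|W\|r$ of a kink of $\Lambda$ is at most $4d\|W\|r=o(1)$.

On this event, $\psi(z,y)=\varphi(g(z)+y)$ is $\Delta$-Lipschitz on $\mathbb R^{p+d}$. Its second derivative is bounded by $\Delta^2$ within distance $r$ of $x_*=(\theta,0)$. Put $K=6\Delta^4$. For all $v,w$, and all $x$ with $\|x-x_*\|\le r/3$,
$$
\|\psi(x_*+v)-\psi(x_*)-D\psi(x_*)v\|\le K\|v\|^2,
\tag{7}
$$
$$
\|\psi(x+v+w)-\psi(x+v)-\psi(x+w)+\psi(x)\|\le K\|v\|\|w\|.
\tag{8}
$$
If the increments have norm at most $r/3$, these follow from the second derivative bound. Otherwise they follow from the Lipschitz bounds $2\Delta\|v\|$ and $2\Delta\min(\|v\|,\|w\|)$, respectively.

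**Step 4.** Write $\psi(z)=\psi(z,0)$ and $\lambda=\Delta^{-6}$. We show that, with probability $1-o(1)$,
$$
\|\psi(z)-\psi(\bar Z)\|\ge\lambda\|z-\bar Z\|\quad\text{whenever }\|z-\bar Z\|\le3\sqrt p .
\tag{9}
$$
We use a covering argument, as in Sauer et al. (1991). Condition on everything except the features. We may assume $\|\bar Z-\theta\|\le r/3$.

Fix $z$ and put $\varrho=\|g(z)-g(\bar Z)\|\ge\|z-\bar Z\|$. By the formula for a difference of cosines, the coordinates of $\psi(z)-\psi(\bar Z)$ are iid copies of $2\sin(\phi)\sin(\varrho\chi/2)$. Here $\phi$ is a uniform phase and $\chi$ is an independent standard normal. We have $\mathbb P(|\sin\phi|\le y)\le y$ and $\mathbb P(|\sin(\varrho\chi/2)|\le y)\le Cy/\min(1,\varrho)$. So each coordinate has absolute moment of order $-3/4$ at most $C\min(1,\varrho)^{-3/4}$. Since $\min(1,\varrho)\ge\|z-\bar Z\|/\Delta$, Markov's inequality applied to $2p$ coordinates gives
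$$
\mathbb P\big(\|\psi(z)-\psi(\bar Z)\|\le6\lambda\|z-\bar Z\|\big)\le(C\lambda\Delta)^{3p/2}.
$$

The shell $t/2\le\|z-\bar Z\|\le t$ has a net of mesh $\lambda t/\Delta$ with at most $(3\Delta/\lambda)^p$ points. The event above occurs at some net point with probability at most $(C\Delta^{5/2}\lambda^{1/2})^p\le2^{-p}$. If it occurs at none, the Lipschitz bound gives $\|\psi(z)-\psi(\bar Z)\|\ge3\lambda t-\lambda t$ on the whole shell.

A union bound over $O(\log\Delta)$ dyadic shells proves (9), with constant $2\lambda$, for $\|z-\bar Z\|\ge t_0=\lambda/\Delta^2$. Within distance $t_0$ of $\bar Z$, the Taylor remainder is at most $\lambda\|z-\bar Z\|/2$. Using this on the sphere of radius $t_0$ shows that $s_{\min}(D\psi(\bar Z))\ge3\lambda/2$. Using it inside the sphere then gives (9).

**Step 5.** Define
$$
\Phi_n(z)=\mathbb E\,\psi\big(z+\sigma\sqrt{1-1/n}\,\varepsilon_1,\;\eta\xi_1\big),
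$$
with the expectation over $(\varepsilon_1,\xi_1)$. Given the simulator, the features and $\theta$, we have $\mathbb E[S_n\mid\bar Z]=\Phi_n(\bar Z)$. By (8), the increments of $\Phi_n$ and $\psi$ from $\bar Z$ to $z$ differ by at most
$$
K\sigma\sqrt{p+d}\,\|z-\bar Z\|\le\tfrac\lambda2\|z-\bar Z\|.
$$
Let $\hat\theta$ minimize $\|S_n-\Phi_n(z)\|$ over $[-1,2]^p$, a set that contains $\bar Z$ on our event. By (9),
$$
\tfrac\lambda2\|\hat\theta-\bar Z\|\le\|\Phi_n(\hat\theta)-\Phi_n(\bar Z)\|\le2\|S_n-\Phi_n(\bar Z)\| .
$$

Write $\varphi(X_t)=\psi(\theta)+D\psi(\theta)(Z_t-\theta)+R_t$. Conditionally, the $R_t$ are iid. By (7),
$$
\|R_t\|\le\Delta\eta\|\xi_t\|+K(\sigma^2\|\varepsilon_t\|^2+\eta^2\|\xi_t\|^2),
$$
so $\mathbb E\|R_t\|^2\le C\Delta^{10}\sigma^4$. Since $S_n-\bar R$ is a function of $\bar Z$,
$$
\mathbb E\|S_n-\Phi_n(\bar Z)\|^2=\mathbb E\|\bar R-\mathbb E[\bar R\mid\bar Z]\|^2\le\mathbb E\|\bar R-\mathbb E\bar R\|^2\le C\Delta^{10}\sigma^4/n .
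$$
Thus $\sqrt n\|\hat\theta-\bar Z\|/\sigma=O_P(\Delta^{11}\sigma)=o_P(1)$, which is (6). ∎

## Appendix C: Proof of Theorem 2

We may take $A$ to be deterministic, by conditioning on its worst value for each $p$. We may take it to have rank $k$, since enlarging its row space only enlarges the view. We may also assume $\hat\theta\in\Theta$, by projecting. For part (b), take $\delta=1/2$, so that the hypothesis of (a) holds too. Put
$$
q=\lfloor p/4\rfloor,\qquad\kappa=\lceil p^{\delta/2}\rceil,\qquad\rho=1/\gamma,\qquad\mu=\frac{180\gamma\sqrt k}{L},\qquad\tau^2=\frac{\rho^2}{1+\mu^2}.
$$
Then
$$
q\tau^2\ge\frac{p\min\{1,L^2/k\}}{C\gamma^4}\ge\frac{p^\delta}{C\gamma^4},\qquad\text{so}\quad\kappa=o(q\tau^2).
\tag{10}
$$

Let $(H,b)$ be a challenge from Assumption 2, with $H\in[0,1)^{\bar d\times(q-1)}$. Choose its inverse-polynomial noise level so small that $a\sqrt n\,\mathbb E\|e\|/\eta\to0$.

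In five steps, we build and analyze an efficient sampler that turns $(H,b)$ into an input for $\hat\theta$. If an event needed for the construction fails, the sampler stops and our tests reject. This will have probability $o(1)$. We write $\approx$ when two laws are within $o(1)$ in total variation.

**Step 1.** We first find perturbations that the view cannot detect. Draw a Haar matrix $Q$ and a uniform $c\in[0,1)^{\bar d}$. Put
$$
J=\{i:\mathrm{dist}(c_i,\tfrac12\mathbb Z)\ge1/32\},\qquad D=\mathrm{diag}(\Lambda'(c_i)),
$$
so that $D^2=I$. We have $\mathbb E|J|=7\bar d/8\ge3d/4$. By Hoeffding's inequality, $|J|\ge5d/8$ with probability $1-o(1)$.

Split $AQ=(A_1,A_2)$ after its first $p$ columns. Let $V\in\mathbb R^{\bar d\times p}$ be the minimum-norm solution of $A_1+A_2V=0$ whose rows outside $J$ vanish. Given $J$, it depends only on the row space of $AQ$, which is uniformly distributed. To find its law, we may therefore replace $AQ$ by a standard Gaussian matrix.

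For that matrix, Lemma 1(b) and $p\le k\le d/2$ give $\|A_1\|\le3\sqrt k$ and $s_{\min}((A_2)_J)\ge\sqrt d/20$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, the matrix $V$ exists, $\|V\|\le60\sqrt{k/d}$, and
$$
M=DV/a\quad\text{satisfies}\quad\|M\|\le\mu .
$$

For $i\in J$, the function $\Lambda$ is affine within $1/32$ of $c_i$. For $i\notin J$, the $i$-th row of $M$ vanishes. So, whenever $\|y\|_\infty\le1/32$ and $\|y+Mx\|_\infty\le1/32$,
$$
AQ\big(x;\;a\Lambda(c+y+Mx)-a\Lambda(c+y)\big)=A_1x+A_2Vx=0 .
\tag{11}
$$

**Step 2.** Next we write the parameter and a Gaussian phase vector as a known part plus a perturbation $(x;Mx)$ that contains the secret.

Fix a coordinate $j$. Draw $\tilde\theta\sim\pi$ and $\theta^+\sim N(\tilde\theta,\rho^2I_p)$. Let $I$ consist of the first $q$ indices $i\ne j$ with $\theta_i^+\in[1/4,3/4]$. Each index qualifies with probability $1/2-o(1)$, so $I$ exists with probability $1-o(1)$. Let $P:\mathbb R^q\to\mathbb R^p$ be the embedding onto these coordinates. Let $\theta^*$ equal $\theta^+$ on $I$ and $\tilde\theta$ elsewhere.

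Given $\theta^+$, the coordinates $\tilde\theta_i$ are independent $N(\theta_i^+,\rho^2)$ variables truncated to $[0,1]$. For $i\in I$, the truncation removes mass at most $2e^{-\gamma^2/32}=o(1/p)$. Therefore
$$
\theta^*+Pv\approx\pi\qquad\text{for an independent }v\sim N(0,\rho^2I_q).
\tag{12}
$$

The matrix $T=(I_q;MP)$ satisfies $\tau^2\|T\|^2\le\rho^2$. Using fresh randomness, we can therefore draw
$$
(v^\circ;\zeta^\circ)\sim N(0,\;\rho^2I-\tau^2TT^\top),\qquad z_0\sim N\big(0,(\tau^2-2\kappa/q)I_q\big).
$$
Also draw a Haar matrix $R\in\mathbb R^{q\times q}$ and a scalar $t_*=(2\kappa\chi_q^2/q-\kappa)_+^{1/2}$, where $\chi_q^2$ is a chi-squared variable. For an independent LWE secret $s$, put
$$
z=z_0+R\,(s;t_*).
$$
Since $\|s\|^2=\kappa$, the vector $R(s;t_*)$ is spherically symmetric with squared norm $\max\{\kappa,2\kappa\chi_q^2/q\}$. The second entry of this maximum is the larger with probability $1-o(1)$. Hence $z\approx N(0,\tau^2I_q)$. Consequently, given $(Q,c,\tilde\theta,\theta^+)$,
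$$
(v^\circ+z;\;\zeta^\circ+MPz)\approx N(0,\rho^2I).
\tag{13}
$$

For part (a), let $w=0$. For part (b), let $w$ have $j$-th coordinate $\tilde\theta_j$ and all other coordinates zero. Define
$$
u=\theta^*+Pv^\circ-w,\qquad x=Pz+w,\qquad\theta=u+x,\qquad\zeta=\zeta^\circ+Mx .
$$
In part (b), the extra shift $Mw$ costs at most $\mu/(2\rho)=90\gamma^2\sqrt k/L=o(1)$ in total variation. So in both parts, (12) and (13) give
$$
(Q,c,\theta,\zeta)\approx\text{Haar}\otimes\text{Uniform}\otimes\pi\otimes N(0,\rho^2I_{\bar d}).
\tag{14}
$$

The sampler does not know $s$. However, it knows $u$ and $\zeta^\circ$. It also knows a vector $x_0$ and a matrix $P_1\in\mathbb R^{p\times(q-1)}$ with orthonormal columns such that $x=x_0+P_1s$.

**Step 3.** We now produce the public constants and the data. Draw the entries of $W_1\in\mathbb R^{\bar d\times(q-1)}$ independently from $N(0,\gamma^2)$, conditioned on
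$$
W_1\equiv H+MP_1\pmod1 .
$$
These are one-dimensional discrete Gaussians, which can be sampled efficiently. Put $W=W_1P_1^\top+W_2(I-P_1P_1^\top)$, where $W_2$ has fresh $N(0,\gamma^2)$ entries. Then set
$$
\beta=c+\zeta^\circ-Wu-(W-M)x_0-b\pmod1,
$$
$$
X_t^\circ=Q\big(u+\sigma\varepsilon_t;\;a\Lambda(c+\zeta^\circ+\sigma W\varepsilon_t)\big)+\eta\xi_t ,
$$
with fresh noise inputs. Run $\hat\theta$ on $(Q,W,\beta)$ and $\mathcal V_A(X^\circ_{1:n})$.

Condition on $s$, $e$ and all the variables of Steps 1 and 2. Then $H+MP_1$ is uniform modulo 1. By Lemma 1(c), the conditional law of $W$ is within $2dp\,e^{-2\pi^2\gamma^2}=o(1)$ of the iid Gaussian law.

**Step 4.** Suppose $b=Hs+e\bmod1$. We show that the input to $\hat\theta$, jointly with $\theta$, has the correct law up to $o(1)$.

Since $s$ is an integer vector, $(W-M)P_1s=(W_1-MP_1)s\equiv Hs$. Hence
$$
W\theta+\beta\equiv Wx+c+\zeta^\circ-(W-M)x-e=c+\zeta-e\pmod1 .
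\tag{15}
$$
By (14) and Step 3, we may treat $Q,c,\theta,\zeta,W,e$ as independent with their nominal laws. Since $c$ is uniform, (15) then makes $\beta$ uniform and independent of $(Q,W,\theta)$. So $(Q,W,\beta,\theta)$ has the law in Assumption 1, up to $o(1)$. The data that this simulator produces at $\theta$ are
$$
X_t=Q\big(\theta+\sigma\varepsilon_t;\;a\Lambda(c+\zeta-e+\sigma W\varepsilon_t)\big)+\eta\xi_t .
$$

Let $X_t'$ be the same expression with $e$ removed. Condition on everything except $(\xi_t)_t$. By Lemma 1(a), the laws of $X_{1:n}$ and $X'_{1:n}$ differ by at most $a\sqrt n\|e\|/(2\eta)$, whose mean is $o(1)$.

It remains to compare $X'$ with $X^\circ$. The coordinates of $\zeta^\circ$ are centered Gaussians with variance at most $\gamma^{-2}$. By (14), the same may be assumed of $\zeta$. Since $\gamma=\log p$ and $nd$ is polynomial, Gaussian tail bounds give, with probability $1-o(1)$,
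$$
\|\zeta^\circ\|_\infty\le\tfrac1{64},\qquad\|\zeta\|_\infty\le\tfrac1{64},\qquad\max_t\|\sigma W\varepsilon_t\|_\infty\le2\sigma\gamma^2\sqrt p\le\tfrac1{64}.
$$
Apply (11) with $y=\zeta^\circ+\sigma W\varepsilon_t$. On this event, $X_t'-X_t^\circ=Q(x;Vx)$ for every $t$, and this vector lies in $\ker A$. Thus $\mathcal V_A(X'_{1:n})=\mathcal V_A(X^\circ_{1:n})$, as required.

**Step 5.** Suppose instead that $b$ is uniform. Then $\beta$ is uniform and independent of all the other variables that the sampler draws. The vector $z_0$ enters the input of $\hat\theta$ only through $\beta$, so $z_0$ is independent of $(\hat\theta,u,P)$. In part (b) we have $u_j=0$, and $I$ does not depend on $\tilde\theta_j$. By the same reasoning, $\tilde\theta_j$ is then independent of $\hat\theta$.

For part (a), use the test that accepts when
$$
\|\hat\theta-u-Pz_0\|\le\tau\sqrt q/5 .
$$
If $b$ is uniform, it accepts with probability at most $\sup_y\mathbb P(\|z_0-y\|\le\tau\sqrt q/5)$. By Anderson's inequality the supremum is attained at $y=0$, and by (10) it is $o(1)$.

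If $b=Hs+e$, then $\|\theta-u-Pz_0\|^2=\|(s;t_*)\|^2=O_P(\kappa)=o_P(q\tau^2)$. So, outside an event of probability $o(1)$, the test accepts whenever $\|\hat\theta-\theta\|\le\tau\sqrt q/10$. Assumption 2 and Step 4 now give
$$
\mathbb P\big(\|\hat\theta-\theta\|^2\le q\tau^2/100\big)\to0 .
$$
Together with (10), this proves (a).

For part (b), use the test that accepts with probability $(\hat\theta_j-\tilde\theta_j)^2$. If $b$ is uniform, independence makes its acceptance probability at least $1/12-o(1)$. If $b=Hs+e$, then $\tilde\theta_j=\theta_j$, so by Step 4 it accepts with probability $\mathbb E(\hat\theta_j-\theta_j)^2+o(1)$. Assumption 2 gives
$$
\mathbb E(\hat\theta_j-\theta_j)^2\ge1/12-o(1).
$$
For each $p$, apply this to the coordinate $j$ with the smallest risk. This proves (b). ∎

## Appendix D: Proofs of Corollaries 1 and 2

**Corollary 1.** The first limit is Theorem 1(a). By that theorem and Step 1 of its proof, $\Pi^S$ gives expected mass $1-o(1)$ to the unit ball about $\theta$. A draw from $\hat\Pi$ is an efficient estimator based on the view. By Theorem 2(a), $\hat\Pi$ gives that ball expected mass $o(1)$. ∎

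**Corollary 2.** In model (3), $\mathbb E_\theta\varphi(Y_t)$ equals a known vector plus $A\bar g(\theta)$, where
$$
A_{ij}=\frac{\varphi_i(j)-\varphi_i(-j)}{2dG_0},\qquad\|A\|\le1 .
$$
Take model (2) with $\eta=1$. From $\mathcal V_A(X_{1:n})$ we can compute $A\bar X$, and $\mathbb E\|\bar X-\bar g(\theta)\|^2\le(2d+L^2)/n$. Add the known vector and independent $N(0,\varsigma^2I_k)$ noise. For a sufficiently large polynomial $n$, Lemma 1(a) shows that the result is within $o(1)$ in total variation of the estimator's input. Now apply Theorem 2. ∎

## Appendix E: Proof of Theorem 3

We show that each block approximates the linear summary, and then iterate.

**Step 1.** Write $\varphi_i(x)=\cos(\Omega_i\cdot x+\alpha_i)$ and $c_i=-2h^{-2}\sin(\alpha_i)U^\top\Omega_i$. Put
$$
f_r(x)=\frac1{k_0}\sum_{i\in\text{block }r}c_i\varphi_i(x).
$$
Round $r$ adds the observed time-average of $f_r$ to the current estimate and subtracts the simulated one. Integrating over the phase and then the frequency gives
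$$
\mathbb E\,c_i\varphi_i(x)=h^{-2}U^\top\mathbb E[\Omega_i\sin(\Omega_i\cdot x)]=U^\top x\,e^{-h^2\|x\|^2/2}.
\tag{16}
$$
Since the cosine is 1-Lipschitz,
$$
\mathbb E\|c_i\|^2(\varphi_i(x)-\varphi_i(x'))^2\le4h^{-4}\,\mathbb E\|U^\top\Omega_i\|^2(\Omega_i\cdot(x-x'))^2\le4(p+2)\|x-x'\|^2 .
\tag{17}
$$

**Step 2.** Let $\bar f_r(\theta)=\mathbb E_\theta f_r(X_t)$, with the features held fixed. Fix $\theta,\theta'$ and put $\omega^2=L_1^2\|\theta-\theta'\|^2+L_2^2$. Couple the two simulations through their noise inputs, so that $\|X_t-X_t'\|\le\omega$.

The difference between (16) and $U^\top x$ has derivative of norm at most $\frac32h^2\|x\|^2$. So, as an estimate of $\theta-\theta'$, the vector $\bar f_r(\theta)-\bar f_r(\theta')$ has bias at most $3h^2\Gamma^2\omega=\omega/\sqrt{k_0}$. By (17) and Jensen's inequality, its variance is at most $4(p+2)\omega^2/k_0$. Therefore
$$
\mathbb E\|\bar f_r(\theta)-\bar f_r(\theta')-(\theta-\theta')\|^2\le13p\,\omega^2/k_0 .
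\tag{18}
$$
At any parameter, (16) and (17) bound the mean squared sampling error of the time-average of $f_r$ by
$$
\frac1n\mathbb E\|f_r(X_t)-f_r(0)\|^2\le\Big(1+\frac{4(p+2)}{k_0}\Big)\frac{\Gamma^2}{n}\le\frac{2\Gamma^2}n .
\tag{19}
$$

**Step 3.** Let $e_r=\mathbb E\|\theta^{(r)}-\theta\|^2$. Before projection, the error in round $r$ is a sum of one term of type (18) and two sampling errors of type (19). These bounds apply because $\theta^{(r-1)}$ is independent of block $r$. Projection does not increase the error, so
$$
e_r\le3\Big(\frac{13p(L_1^2e_{r-1}+L_2^2)}{k_0}+\frac{4\Gamma^2}n\Big)\le\frac{e_{r-1}}2+\frac{39pL_2^2}{k_0}+\frac{12\Gamma^2}n .
$$
Since $e_0\le p$ and $2^{-B}p\le1/n\le\Gamma^2/n$, the theorem follows. ∎

## Appendix F: Proof of Theorem 4

For part (a), note that $U^\top\bar X-v_0=\theta+U^\top\bar\xi$. By Lemma 2, the prediction error equals $U^\top\bar\xi-\sum_iw_iU^\top\bar\xi^{(i)}$, with $\|w\|^2=O_P(1/p)$. The Cauchy–Schwarz inequality bounds it by $O_P(\sqrt{dp/n})$.

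For part (b), we compare the real run of the algorithm with a run on a decoy simulator. Let $F'$ be a copy of $F$ and let $v\sim N(0,I_{d-p})$, independent of each other and of $(\theta,Q,v_0)$. By Gaussian conditioning, we may construct $F$ as
$$
F(\cdot)=F'(\cdot)+e^{-\|\cdot-\theta\|^2}\big(v-F'(\theta)\big).
$$
Given $\theta$, this has the required law, and $F(\theta)=v$. In the *decoy run*, the observed data are unchanged, but simulations use $F'$.

**Step 1.** We show that the decoy run is nearly independent of $\theta$. Replace $v_0$ by $v_1-\theta$, where $v_1\sim N(0,p^2I_p)$ is independent of everything else. By Lemma 1(a), this costs at most $p^{-1/2}$. The mean of the observed data becomes $x=Q(v_1;pv)$. This is an isotropic Gaussian vector independent of $(Q,\theta,F')$.

We now use a direct-sum argument, as in Bar-Yossef et al. (2004). Given $Q$, the first $\lfloor d/p\rfloor$ blocks of $p$ coordinates of $Q^\top x$ are independent. So their conditional mutual informations with $S$ sum to at most the entropy of $S$, which is $o(d/p)$. Permuting the corresponding columns of $Q$ preserves the law of $(Q,x,S)$, so these informations are equal. The first block is $v_1$, and therefore $I(v_1;S\mid Q)=o(1)$.

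By Pinsker's inequality, we may replace $S$ by an independent copy at cost $o(1)$. We then replace $v_1-\theta$ by $v_0$ again. The variables $(S,Q,v_0,F')$, and hence the whole decoy run, are now independent of $\theta$.

**Step 2.** A ball of radius $\sqrt p/8$ has volume at most $(2\pi e/64)^{p/2}\le e^{-p/2}$. By Step 1, the decoy run simulates within this distance of $\theta$ with probability at most $Be^{-p/2}+o(1)=o(1)$.

**Step 3.** Condition on the parameter, both simulators, the observed data and the algorithm's randomness. Couple the two runs one simulation at a time. At a parameter farther than $\sqrt p/8$ from $\theta$, Lemma 1(a) shows that the two simulated datasets differ in total variation by at most
$$
\tfrac12\,p\sqrt n\,e^{-p/64}\,\|v-F'(\theta)\| .
$$
Since $\mathbb E\|v-F'(\theta)\|\le\sqrt{2d}$, the runs differ with probability at most
$$
o(1)+Bp\sqrt{nd}\,e^{-p/64}=o(1).
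$$
Together with Step 1, this proves (b). ∎
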